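\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\lanes}{\mathcal L}
\newcommand{\Oij}{O_{i\succ j}}
\newcommand{\Lideal}{\Lambda^{\mathrm{ideal}}}
\newcommand{\Lstop}{\Lambda^{\mathrm{stop}}}
\newcommand{\Lbrake}{\Lambda^{\mathrm{brake}}}
\newcommand{\Freq}{\mathrm{Freq}}
\newcommand{\e}{\mathbf e}

\begin{document}
\begin{frontmatter}

\title{Robust priority-based coordination of polygonal robots\\ can have an undecidable capacity region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which traffic demands an intersection can sustain when the priorities between robots are chosen in the best possible way. Lanes are straight, the robots of a lane are translates of a convex polygon that may depend on the lane, and all data are rational. We obtain three results. First, for robots with bounded speed, no inertia and instantaneous reaction, the sustainable demands form a computable rational polytope whose vertices are achieved by periodic coordinations. Second, the region can still be approximated to any precision when robots must remain safe against unannounced stops, either under the sampled control law of Gregoire, Bonnabel and de La Fortelle or under its analogue without inertia. Third, in both robust models, the rational affine sections of capacity regions are exactly the effectively closed compact convex sets. In particular, there is \emph{one fixed intersection} for which no algorithm decides whether a rational demand can be sustained robustly, and for which time-sharing between periodic coordinations misses some sustainable demands. Priorities at this intersection are always acyclic.
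\end{abstract}

\end{frontmatter}

\section{Introduction}

Streams of robots cross an intersection along fixed lanes, and we would like to know how much traffic can be carried. In the coordination space~\cite{OL}, the problem splits into a discrete and a continuous part. Gregoire, Bonnabel and de La Fortelle~\cite{GBF} proved that the discrete part is a priority graph, which identifies the homotopy class of a solution. For the continuous part they gave a sampled control law that respects assigned priorities even if any robot brakes without notice. They left open how to choose the priorities for time efficiency. Under sustained traffic, the basic form of this question is to determine the \emph{capacity region}: the set of demands that can be served under some choice of priorities.

For traffic signals, the analogous region is the polytope spanned by the phases, and it underlies back-pressure control~\cite{TE,Varaiya}, which is combined with priorities in~\cite{Thesis}. For intersections without signals, References~\cite{Rhythm,Pu} design periodic crossing patterns and References~\cite{Amouzadi,Malcolm} evaluate the capacity of lane-free designs. Several versions of the problem with finitely many robots are NP-hard~\cite{DM,Besa,AGHU}. To our knowledge, it was not known whether the capacity region has a finite description, or whether periodic patterns are enough.

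We answer both questions for convex polygonal robots on straight lanes with rational data, and the answer depends on robustness. For speed-bounded robots with no inertia that react instantly, the capacity region is a computable rational polytope with periodic vertices (Theorem~\ref{thm:ideal}). Under the control law of~\cite{GBF} with unit speed and acceleration bounds, and also for robots without inertia that react one slot late, the region can be approximated (Proposition~\ref{prop:approx}), but every effectively closed compact convex set occurs as a section of such a region (Theorem~\ref{thm:main}). Hence membership is undecidable for one fixed intersection, an optimal split of traffic can be an uncomputable number, and periodic patterns are not enough (Corollary~\ref{cor:main}). These negative results concern demands on the boundary of the region, and they use robot shapes that depend on the lane.

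Related phenomena are known in other models. Optimal heaps of pieces can be aperiodic~\cite{BM}, every compact convex set is the rotation set of some continuous potential~\cite{KW}, and comparing the tropical joint spectral radius with a threshold is undecidable~\cite{DGM}. The last proof stores counters in unbounded differences of weights, whereas an intersection holds boundedly many robots in a bounded area. We store stacks in the digits of real numbers, as is classical for piecewise affine systems~\cite{Moore,KCG,BBKPT}, and we adapt the Toeplitz construction of Hochman and Meyerovitch~\cite{HM} to prescribe frequencies. The main new step is to make a planar intersection compute although the controller may delay any robot, form platoons and choose any priorities (Theorem~\ref{thm:simulation}).

Section~\ref{sec:model} defines the control models and the capacity region. Section~\ref{sec:ideal} treats ideal robots. Section~\ref{sec:machine} builds an intersection that executes a stack machine, and Section~\ref{sec:shapes} derives the main theorem. Section~\ref{sec:conclusion} discusses what remains open.

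\section{The capacity region of an intersection}
\label{sec:model}

\subsection{Lanes and priorities}

\begin{definition}[Intersection]
An intersection is a finite set $\lanes$ of lanes. A lane $L$ consists of a point $o_L\in\RR^2$, a unit vector $\tau_L$, a number $\ell_L>0$ and a convex polygon $K_L$ with non-empty interior, all rational. A robot of lane $L$ at position $x$ occupies $K_L+o_L+x\tau_L$. It travels from $-\ell_L$ to $\ell_L$, and it is inside when $|x|<\ell_L$.
\end{definition}

Any number of robots may use a lane, and we write $\ell_i=\ell_L$ for a robot $i$ of lane $L$. As in~\cite{GBF}, the end positions are safe. Thus $\kappa_{ij}$ is the set of positions $(X,Y)$ at which $i$ and $j$ are both inside and the interiors of their bodies meet. It is an open convex rational polygon, and the robots \emph{conflict} if it is not empty. Robots of one lane keep a positive distance, so there is a computable bound $M$ on the number of robots inside in a collision-free configuration.

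A priority graph $G$ selects $i\succ j$ or $j\succ i$ for each conflicting pair. Cycles are allowed. When $i\succ j$, we call $i$ the leader and $j$ the follower, and their positions must avoid
\begin{equation}
\Oij:=\{(X-s,Y+s'):\ (X,Y)\in\kappa_{ij},\ s,s'\geq0\}.
\end{equation}
The complement of $\Oij$ is closed. It is stable under increasing $X$, under decreasing $Y$ and under coordinatewise maximum~\cite[Properties 1 and 2]{GBF}. No point of $\Oij$ has $X\geq\ell_i$ or $Y\leq-\ell_j$, and membership does not depend on $Y$ once $Y\geq\ell_j$. It therefore makes no difference whether positions stop at the end of the lane or run past it. We let them run past it in the two robust models below.

\subsection{Three control models}

A coordination of duration $T\in\NN$ consists of finitely many robots, a priority graph $G$, and trajectories that start at $-\ell_i$ at time $0$ and reach $\ell_i$ by time $T$.

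It is \emph{ideal} if the trajectories $x_i$ are non-decreasing and $1$-Lipschitz, and $(x_i(t),x_j(t))\notin\Oij$ whenever $i\succ j$. Every collision-free family of such trajectories satisfies this for some $G$~\cite[Theorem 1]{GBF}.

It is \emph{stop safe} if the trajectories are sequences $w_i(k)$, $k\in\NN$, with increments in $[0,1]$ and
\begin{equation}
(w_i(k),w_j(k+1))\notin\Oij\qquad\text{whenever } i\succ j.
\label{eq:stop}
\end{equation}
Here robots have no inertia, but the move of a follower during a slot must be safe even if its leader stops without notice.

It is \emph{brake safe} if it obeys the control scheme of~\cite{GBF} with unit bounds, which we recall. Robots start at rest. The speed $v_i=\dot x_i$ obeys $\dot v_i=u_i$ and saturates at $0$ and at $1$. The control $u_i\in[-1,1]$ is constant on each slot $[k,k+1)$. At time $k$, the \emph{worst-case flow} of a pair $i\succ j$ is the curve traced by $(x_i,x_j)$ if $i$ applies $-1$ forever, while $j$ applies $+1$ for one slot and $-1$ afterwards. The law $g_j^G(k)$ equals $-1$ if this curve meets $\Oij$ for some $i\succ j$, and $+1$ otherwise. All controls with $u_j(k)\leq g_j^G(k)$ are allowed. They produce no collision by~\cite[Theorem 4]{GBF}, whose proof treats one pair at a time and does not use acyclicity.

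\begin{lemma}[Removing inertia]
\label{lem:inertia}
Every brake safe coordination yields a stop safe one, and every stop safe coordination yields an ideal one, with the same robots, priorities and duration.
\end{lemma}
\begin{proof}
The second assertion follows by linear interpolation. For the first, put $y:=x+v^2/2$ and $z:=x+v-v^2/2$, so that $x\leq y\leq z\leq x+1/2$. The stopping position $y$ is non-decreasing. We have $\dot z=v+\dot v(1-v)\leq1$, with equality at full throttle. After a slot at full throttle, $v=1$ and $y=z$. Hence the worst-case flow ends at $(y_i(k),z_j(k)+1)$.

We claim that $(y_i(k),z_j(k+1))\notin\Oij$. If $g_j^G(k)=1$, this follows from $z_j(k+1)\leq z_j(k)+1$. Otherwise $j$ stops within the slot, so $z_j(k+1)=y_j(k)\leq z_j(k)$. The claim then follows from the claim at $k-1$, or from $z_j(0)=-\ell_j$. Consequently $w_i(k):=\max_{k'\leq k}z_i(k')$ satisfies~\eqref{eq:stop}. Its increments lie in $[0,1]$, and $w_i(T)\geq x_i(T)$.
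\end{proof}

\subsection{Sustainable demands}

Fix a model. Let $S_T\subset\NN^{\lanes}$ be the set of vectors that count, lane by lane, the robots of a coordination of duration $T$. It is finite, since in an ideal coordination robot $i$ is inside for a time at least $2\ell_i$. Robots may be deleted from a coordination. Two coordinations may be executed one after the other, with priority given to the robots of the first.

\begin{definition}[Capacity region]
A demand $\lambda\in\RR_+^{\lanes}$ is sustainable if $N_n/T_n\to\lambda$ for some $T_n\to\infty$ and $N_n\in S_{T_n}$. The capacity region $\Lambda$ is the set of sustainable demands.
\end{definition}

By Lemma~\ref{lem:inertia}, $\Lbrake\subset\Lstop\subset\Lideal$. A \emph{periodic coordination} is an infinite family of robots, each crossing in finite time, that obeys the rules of the model at all positive and negative times and is invariant under a time shift $T\in\NN$. If $N$ counts the robots of one period, its rate $N/T$ is sustainable.

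\begin{proposition}[Approximation]
\label{prop:approx}
In each model, let $\Lambda_T:=T^{-1}\operatorname{conv}S_T$. Then
\begin{equation}
\Lambda_T\subset\Lambda\subset\Lambda_T+[0,M/T]^{\lanes},
\label{eq:approx}
\end{equation}
and $\Lambda$ is compact and convex. In the two robust models, $\Lambda_T$ is computable from $T$ and the intersection.
\end{proposition}
\begin{proof}
The first inclusion follows by concatenation. For the second, cut a long coordination at the multiples of $T$ and delete the at most $M$ robots that are inside at each cut. Each remaining robot crosses within one window, starting from rest, so each window contributes a vector of $S_T$. The set $\Lambda$ is closed by a diagonal argument, and by~\eqref{eq:approx} it is a Hausdorff limit of polytopes. Finally, given the robots and $G$, the existence of a robust coordination of duration $T$ is a first-order sentence over the reals. Such sentences are decidable~\cite{Tarski}.
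\end{proof}

\section{Periodic coordinations suffice for ideal robots}
\label{sec:ideal}

In scheduling problems with finitely many operations of rational duration, periodic optimality follows from a finite state space (see, e.g.,~\cite{DGS}). Here a robot may slide along the side of another at an intermediate speed, so finiteness has to be proved. We prove it for the fastest solution of each homotopy class, the left-greedy path of~\cite{GL}.

\begin{theorem}[Capacity of ideal robots]
\label{thm:ideal}
For every intersection, $\Lideal$ is a rational polytope that can be computed from the data. Each of its vertices is the rate of a periodic coordination.
\end{theorem}
\begin{proof}
\emph{The greatest motion.} Take an ideal coordination with graph $G$. Let $F\subset\prod_i[-\ell_i,\ell_i]$ be the set of configurations that avoid every $\Oij$. Call motion a non-decreasing path in $F$ that starts at $(-\ell_i)_i$ and has $1$-Lipschitz coordinates. As $F$ is closed and stable under maximum, the pointwise supremum $x$ of all motions is a motion. It finishes no later than the given coordination.

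The set $F$ is a finite union of polytopes. Any motion can be shortcut, without changing its final time and position, so that it uses at most one constant-velocity segment in each polytope. The reachable pairs of a time and a configuration thus form a finite union of polyhedra, and $x$ is piecewise affine. Divide time into finitely many open \emph{pieces} on which $x$ is affine and each pair stays off $\partial\Oij$, or on one open edge, or at one vertex.

The boundary of $\Oij$ consists of a horizontal ray, edges of positive slope called \emph{ramps}, and a vertical ray at an abscissa $e_{ij}$. Let $Z_0$ consist of the numbers $\pm\ell_L$ and the coordinates of all vertices of these boundaries, over all pairs of lanes. Each ramp lies on the graph of a rational affine map. Let $Z_n$ be the set of images of $Z_0$ under at most $n$ such maps or their inverses, and let $Q$ be a common denominator of $Z_{3M}$. These depend only on the intersection.

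\emph{Three consequences of maximality.} A pair $i\succ j$ is \emph{in contact} at $t>0$ if it lies on $\partial\Oij$ and $x_i<e_{ij}$ at all earlier times. A contact cannot lie on the open vertical ray, as the pair would have been in $\Oij$ just before. So either $x_j(t)\in Z_0$, or the pair lies in the interior of a ramp. In the latter case we say that $j$ \emph{leans} on $i$, and both robots are inside. A pair that is not in contact satisfies, for small $\varepsilon>0$,
\begin{equation}
(x_i(t-\varepsilon),x_j(t)+\varepsilon)\notin\Oij.
\label{eq:slack}
\end{equation}
Call a non-empty set $S$ of robots \emph{closed} at $t$ if it contains the leader of every contact whose follower it contains. Such a set has the following properties.
\begin{enumerate}[(a)]
\item If $t$ lies in a piece and all robots of $S$ move, then one of them has speed $1$.
\item If all robots of $S$ are at rest just before $t$, then they never move again.
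\item If every contact with follower in $S$ is a leaning, then $x_j$ is concave near $t$ for all $j\in S$.
\end{enumerate}
Otherwise we could advance the robots of $S$ as follows. In (a), run their common clock slightly ahead during $(t-\varepsilon,t)$. In (b), if they start again at $t_1\geq t$, perform their movement of $[t_1,t_1+\varepsilon]$ during $[t-\varepsilon,t]$ and then wait. In (c), replace their path on $[t-\varepsilon,t+\varepsilon]$ by its maximum with its chord. Pairs within $S$ remain safe: in (c), the chord respects the ramps by convexity and the other pairs by~\eqref{eq:slack}. Pairs with only the leader in $S$ remain safe by monotonicity, and pairs with only the follower in $S$ by~\eqref{eq:slack}. Each change would contradict the maximality of $x$.

\emph{Claim 1. On a piece, each robot $j$ either rests at a position of $Z_M$, or is linked by at most $M$ leanings to a robot of speed $1$.} Let $S$ consist of $j$ and the robots reachable from it by leanings. Either they all move or they all rest. If they move, none is the follower of a contact at a vertex or on a horizontal ray, so $S$ is closed and (a) applies. If they rest and none is at a position of $Z_0$, then $S$ is closed. By (b) they are at the ends of their lanes, which belong to $Z_0$, a contradiction. So one of them is at a position of $Z_0$, and $x_j\in Z_M$.

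\emph{Claim 2. If $j$ has speed $1$ on a piece, then $t-x_j(t)\in\frac1Q\ZZ$ there.} We use induction over the pieces. Let the piece start at $t$. The case $t=0$ is clear. Suppose first that neither $j$ nor any robot reachable from it by leanings at $t$ is at a position of $Z_0$. These robots form a closed set, so by (c) robot $j$ already had speed $1$ on the previous piece, and we are done.

Otherwise $x_j(t)\in Z_M$, and it remains to show that $t\in\frac1Q\ZZ$. The robots reachable from $j$ by contacts, including $j$, form a closed set. By (b), one of them moves just before $t$. Take a shortest chain of contacts $j=j_0,\dots,j_m$ to such a robot. For $0<l<m$, robot $j_l$ rests just before $t$, so it is strictly short of the vertical ray of its contact with $j_{l-1}$. It must therefore move just after $t$ if $j_{l-1}$ does. Thus $j_0,\dots,j_{m-1}$ all move just after $t$, and no contact of the chain lies on an open horizontal ray. Each one is a leaning or lies at a vertex, whence $x_{j_m}(t)\in Z_{2M}$. Claim~1 on the previous piece now gives a robot $h$ of speed $1$ on that piece with $x_h(t)\in Z_{3M}$. By induction, $t=(t-x_h(t))+x_h(t)\in\frac1Q\ZZ$.

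\emph{A finite graph.} By the two claims, at integer times all positions of $x$ lie in a computable finite set of rationals that depends only on the intersection. Take as nodes the collision-free arrangements of inside robots at such positions. Draw an arc with label $N\in\NN^{\lanes}$ if one arrangement can be turned into the other in one time unit, without collision and with speeds in $[0,1]$, while $N$ robots enter. This graph is finite. By the shortcut argument above, it is computable by linear programming.

We have shown that each vector of $S_T$ is the total label of a closed walk of length $T$ at the empty arrangement, and the converse is clear. Closed walks decompose into simple cycles, and cycles can be repeated and joined at bounded cost. So $\Lideal$ is the convex hull of the mean labels of the simple cycles in the strong component of the empty arrangement. Repeating one cycle, and deleting any robot that never moves, gives a periodic coordination.
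\end{proof}

\section{An intersection that executes a stack machine}
\label{sec:machine}

We now turn to the robust models. Because of the delay in~\eqref{eq:stop}, the position of a leader at one time bounds the position of a follower at the next. A real number can then be handed from robot to robot and rescaled at each step.

\begin{definition}[Stack machine]
A stack machine has finitely many stacks over an alphabet $\{1,\dots,\gamma\}$ and a finite set $\Sigma$ of instructions. An instruction specifies, for each stack, two possibly empty words $\alpha$ and $\beta$. It can be executed if every stack begins with its word $\alpha$, and it replaces this prefix by $\beta$. A run is a finite sequence of instructions that can be executed from some initial contents.
\end{definition}

Let $\Freq$ be the set of probability vectors $f$ on $\Sigma$ with the following property: for every $\delta>0$, there is a finite family of runs, of mean length at least $1/\delta$, whose overall instruction frequencies are within $\delta$ of $f$.

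\begin{theorem}[Simulation]
\label{thm:simulation}
From a stack machine with $R/2$ stacks, one can compute an integer $P$ and an intersection with lanes $A_\nu$ and $B_{\nu\sigma}$, where $1\leq\nu\leq R$ and $\sigma\in\Sigma$, with the following property. For a probability vector $f$ on $\Sigma$, let $\lambda(f)$ be the demand equal to $1/P$ on $A_\nu$ and to $f_\sigma/P$ on $B_{\nu\sigma}$. Then
\begin{equation}
f\in\Freq\iff\lambda(f)\in\Lbrake\iff\lambda(f)\in\Lstop.
\end{equation}
Every stop safe or brake safe coordination of this intersection has an acyclic priority graph.
\end{theorem}

The lanes with index $\nu$ meet at one point and form a \emph{register}. Alternating between $A$ and $B$ robots saves almost one slot per pair compared with platoons, so the demand $\lambda(f)$ forces alternation. The value of the register is the fraction of a slot by which a robot is early, and two bevelled corners of each $B$ robot rescale it. Lanes of different instructions cross, which forces all registers to execute the same instruction. The rest of this section proves the theorem.

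\subsection{Encoding stacks by registers}

Priorities only impose inequalities, so we use two registers per stack, with opposite orders on the alphabet. In the first register put
\begin{equation}
h_c(\xi):=\frac14+\frac{2c-2+\xi}{16\gamma},\qquad c=1,\dots,\gamma.
\end{equation}
In the second, replace $c$ by $\gamma+1-c$ on the right-hand side. In each register, the intervals $h_c([0,1])$ are disjoint and lie in $[\frac14,\frac38]$. For a word $w=c_1\cdots c_n$ let $h_w:=h_{c_1}\circ\cdots\circ h_{c_n}$, the empty word giving the identity.

If $\sigma$ replaces $\alpha$ by $\beta$ on the stack, put $\varphi_\sigma:=h_\alpha$ and $\psi_\sigma:=h_\beta$. These are affine maps of $\RR$, with slopes in $(0,1]$, that send $[0,1]$ into itself. We omit the index of the register.

\begin{lemma}[Runs and registers]
\label{lem:registers}
Let $\sigma_1,\dots,\sigma_H\in\Sigma$.
\begin{enumerate}[(a)]
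\item If this sequence is a run, each register admits numbers $r_m,\xi_m\in[\frac14,\frac38]$ with $r_m=\varphi_{\sigma_m}(\xi_m)$ and $r_{m+1}=\psi_{\sigma_m}(\xi_m)$ for $1\leq m\leq H$.
\item If each register admits numbers $r_m\in\RR$ and $\xi_m\in[0,1]$ with $\varphi_{\sigma_m}(\xi_m)\leq r_m$ and $r_{m+1}\leq\psi_{\sigma_m}(\xi_m)$ for $1\leq m\leq H$, then the sequence is a run.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the stack holds $\alpha w$ before $\sigma_m$, take $\xi_m=h_w(1/4)$.

(b) The stacks can be treated separately. We show by induction that $\sigma_1,\dots,\sigma_m$ can be executed from some initial word so as to leave a word $w$ with $r_{m+1}\leq h_w(1)$ in both registers. For $m=1$, start from the word that $\sigma_1$ removes.

Let $\sigma_{m+1}$ replace $\alpha$ by $\beta$. Then $h_\alpha(\xi_{m+1})\leq h_w(1)$ in both registers. Suppose that $\alpha$ and $w$ differ at some position. The first such position would place $h_\alpha([0,1])$ strictly above $h_w([0,1])$ in one of the two registers, which is impossible. Hence one word is a prefix of the other. If $w=\alpha w'$, then $\xi_{m+1}\leq h_{w'}(1)$ and $r_{m+2}\leq h_{\beta w'}(1)$. If $\alpha=w\alpha'$, append $\alpha'$ to the initial word. The stack is then left with $\beta$, and $r_{m+2}\leq h_\beta(1)$.
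\end{proof}

\subsection{The lanes and the robots}

Let $\rho:=1/32$, $a:=5$, $\omega:=1/(128R)$, $\e:=(0,1)$ and $o_\nu:=32\nu\,\e$. Choose distinct rational unit vectors $\tau_\sigma$ with positive first coordinate and second coordinate in $[0,\omega]$. Let $D\in\NN$ bound $|p|$ and $|p'|$ whenever $o_\nu+p\tau_\sigma=o_{\nu'}+p'\tau_{\sigma'}$ with $\sigma\neq\sigma'$. Put
\begin{equation}
b:=2D+7,\qquad P:=2a+2b+1.
\end{equation}

Lane $A_\nu$ has origin $o_\nu$, direction $\e$ and $\ell=2a$. Its body is the rhombus with vertices $(0,\pm(a-2\rho))$ and $(\pm\rho,0)$.

Lane $B_{\nu\sigma}$ has origin $o_\nu$, direction $\tau_\sigma$ and $\ell=2b$. With $\varphi=\varphi_\sigma$ and $\psi=\psi_\sigma$ the maps of register $\nu$, its body is the set of points $p\tau_\sigma+q\e$ such that
\begin{equation}
\begin{gathered}
-b-\rho\leq p\leq b,\qquad |q|\leq4\rho,\\
-2\rho+\rho\psi(1-b-p)\leq q\leq2\rho+\rho\varphi(b-p).
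\end{gathered}
\label{eq:body}
\end{equation}
This convex polygon contains all points with $-b-\rho\leq p\leq b$ and $|q|\leq\rho/2$.

\begin{lemma}[Forbidden regions]
\label{lem:geometry}
Write $X$ for the position of $i$ and $Y$ for that of $j$.
\begin{enumerate}[(a)]
\item Let $i$ be in $A_\nu$ and $j$ in $B_{\nu\sigma}$. The points of $\Oij$ satisfy
\[X<a+2\rho,\qquad Y>-b-2\rho,\qquad X<a+\rho\varphi(Y+b).\]
When $0<Y+b\leq1$, the last inequality implies $(X,Y)\in\Oij$.
\item Let $i$ be in $B_{\nu\sigma}$ and $j$ in $A_\nu$. The points of $\Oij$ satisfy
\[X<b+3\rho,\qquad Y>-a-2\rho,\qquad Y>-a+\rho\psi(X-b+1).\]
When $0\leq X-b+1<1+\rho$, the last inequality implies $(X,Y)\in\Oij$.
\item Two robots inside $A_\nu$ collide if and only if $|X-Y|<2a-4\rho$.
\item For two $B$ robots, the points of $\Oij$ satisfy $Y>X-2b-2$. If they are in the same register, $\Oij$ contains all points with $b\leq X<b+1$ and $Y>X-2b$. If their instructions differ, $\kappa_{ij}$ contains all points with $|X|,|Y|<b-D$.
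\item Robots of different registers conflict only if they are $B$ robots with different instructions. Every conflicting pair has $(0,0)\in\kappa_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The necessary inequalities persist when $X$ decreases and $Y$ increases, so it suffices to check them on $\kappa_{ij}$. Give the point $o_\nu+p\tau_\sigma+q\e$ the coordinates $(p,q)$. The interior of a robot of $A_\nu$ at position $x$ contains the segment $p=0$, $|q-x|<a-2\rho$. It is contained in the set $|p|<2\rho$, $|q-x|<a-2\rho-|p|$.

(a) A point interior to both bodies satisfies $p-Y<b$, $q<4\rho$ and
\[X-a+2\rho+|p|<q<2\rho+\rho\varphi(Y+b-p)\leq2\rho+\rho\varphi(Y+b)+|p|.\]
This gives the three inequalities. If $0<Y+b\leq1$, the line $p=0$ meets the interior of $j$ in an interval with upper end $2\rho+\rho\varphi(Y+b)$. So the robots collide for $X$ slightly below $a+\rho\varphi(Y+b)$.

(b) A point interior to both bodies satisfies $p-X>-b-\rho$, $q>-4\rho$ and
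\[Y+a-2\rho-|p|>q>-2\rho+\rho\psi(X-b+1)-|p|.\]
In the stated range of $X$, the line $p=0$ meets the interior of $i$ in an interval with lower end $-2\rho+\rho\psi(X-b+1)$. We conclude as in (a).

(c) The vertical diagonal of the rhombus has length $2a-4\rho$.

(d) Write a common point as $o_\nu+p\tau_\sigma+q\e=o_{\nu'}+p'\tau_{\sigma'}+q'\e$. The scalar product with $\tau_\sigma+\tau_{\sigma'}$ gives
\[|p-p'|\,(1+\tau_\sigma\cdot\tau_{\sigma'})\leq32R\cdot2\omega<1.\]
Hence $|X-Y|<2b+2$. Next let $\nu=\nu'$ and $X=b+\theta$ with $0\leq\theta<1$. In the coordinates of the lane of $i$, the point $o_\nu+\theta\tau_{\sigma'}$ differs from $(\theta,0)$ by at most $2\omega<\rho/2$ in each coordinate. So it is interior to $i$. It is interior to $j$ when $\theta-b<Y\leq0$. Finally, if $\sigma\neq\sigma'$ and $|X|,|Y|<b-D$, the crossing point of the two axes is interior to both robots.

(e) A robot inside $A_\nu$ stays within distance $15$ of $o_\nu$. The origins and the $B$ axes of the other registers are at distance more than $31$ from $o_\nu$, and lanes with the same instruction are parallel. This proves the first assertion. A robot of register $\nu$ at position $0$ has $o_\nu$ in its interior, and (d) covers the remaining pairs.
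\end{proof}

\subsection{From runs to brake safe coordinations}

\begin{proof}[Proof that $f\in\Freq$ implies $\lambda(f)\in\Lbrake$]
Take a run $\sigma_1,\dots,\sigma_H$ and the numbers of Lemma~\ref{lem:registers}(a). In register $\nu$, use $H+1$ robots of $A_\nu$ and one robot of $B_{\nu\sigma_m}$ for each $m$. Assign to the $m$th robots of the two kinds the respective \emph{lags}
\begin{equation}
d=mP-\rho r_m\qquad\text{and}\qquad d=mP+a+b+1-\xi_m.
\end{equation}
Consecutive lags of a register differ by a number in $(a+b,a+b+1)$. In each conflicting pair, give priority to the smaller lag.

A robot with lag $d$ applies $-1$ until time $k_0:=\lfloor d\rfloor-\ell\geq0$. In slot $k_0$ it applies the value $u\in(0,1]$ with $(3u-u^2)/2=\lfloor d\rfloor+1-d$, and afterwards it applies $+1$. With $z$ as in Lemma~\ref{lem:inertia}, we get $z(k)=\max(-\ell,k-d)$. The speed is $1$ whenever $k-d\geq2-\ell$. We must check that, for $i\succ j$, the worst-case flow avoids $\Oij$ at every time $k$ from the starting slot of $j$ on. Along this flow,
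\begin{equation}
X\geq k-d_i-\tfrac12,\qquad Y\leq k-d_j+2.
\label{eq:crude}
\end{equation}

If the two robots are of the same kind, their indices $m$ differ, so $d_j-d_i\geq2a+2b$. Then~\eqref{eq:crude} and Lemma~\ref{lem:geometry}(c,d) suffice.

Otherwise, let $(c,c')=(a,b)$ if the leader is an $A$ robot, and $(c,c')=(b,a)$ if not. By~\eqref{eq:crude} and Lemma~\ref{lem:geometry}(a,b), the flow can meet $\Oij$ only if $k-d_i<c+1$ and $k-d_j>-c'-3$. In that case the robots are consecutive in their register, and both have speed $1$ since $c,c'\geq5$. Put $X_0=k-d_i$ and $Y_0=k-d_j$. After a time $t\leq1$ the flow is at $(X_0-(1-t)^2/2,\ Y_0-\frac12+t)$, and it ends at $(X_0,Y_0+1)$. By monotonicity it is enough that the three points
\begin{equation}
(X_0-\tfrac12,\,Y_0),\qquad(X_0-\tfrac18,\,Y_0+\tfrac12),\qquad(X_0,\,Y_0+1)
\end{equation}
avoid $\Oij$. Let $\xi\in[\frac14,\frac38]$ be the number attached to the $B$ robot.
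\begin{itemize}
\item If $A$ leads, then $(X_0,Y_0)=(a+\rho\varphi(\xi)+n,\ -b-1+\xi+n)$ with $n\in\ZZ$. For $n\geq1$ all three points have $X\geq a+\frac12$. For $n\leq-1$ all three have $Y\leq-b-\frac18$, and so do the first two for $n=0$. The remaining point has $X=a+\rho\varphi(Y+b)$. Lemma~\ref{lem:geometry}(a) excludes all of them from $\Oij$.
\item If $B$ leads, then $(X_0,Y_0)=(b-1+\xi+n,\ -a-1+\rho\psi(\xi)+n)$ with $n\in\ZZ$. For $n\leq-1$ all three points have $Y<-a-2\rho$, and so do the first two for $n=0$. For $n\geq2$ all three have $X\geq b+\frac18$, and so do the last two for $n=1$. The two remaining points have $X\geq b-1+\xi$ and $Y=-a+\rho\psi(\xi)$. Lemma~\ref{lem:geometry}(b) excludes all of them from $\Oij$.
\end{itemize}
The coordination is therefore brake safe. Its duration is $HP+O(1)$, with a constant that does not depend on the run. Concatenating such coordinations over the families that witness $f\in\Freq$ gives $\lambda(f)\in\Lbrake$.
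\end{proof}

\subsection{From stop safe coordinations to runs}

Now consider an arbitrary stop safe coordination, in which robots may wait or slow down anywhere. Let $k_i$ be the first time with $w_i(k_i)\geq0$. Define the lag of $i$ as $d_i:=k_i-w_i(k_i)\in(k_i-1,k_i]$.

\begin{lemma}[Propagation of lags]
\label{lem:lags}
If $i\succ j$, then $d_i<d_j$. In particular the priority graph is acyclic. Moreover:
\begin{enumerate}[(a)]
\item If both are $A$ robots, then $d_j\geq d_i+2a+\frac34$.
\item If both are $B$ robots, then $d_j\geq d_i+2b+1$ when they are in the same register, and $d_j>d_i+P/2+1$ when they are not.
\item If $i$ is in $A_\nu$ and $j$ in $B_{\nu\sigma}$, write $d_i=n-\rho r$ with $n=\lceil d_i\rceil$, and $d_j=n+a+b+1-\xi$. Then $\xi\leq1$, and $\varphi(\xi)\leq r$ if $\xi>0$.
\item If $i$ is in $B_{\nu\sigma}$ and $j$ in $A_\nu$, write $d_i=m-\xi$ with $m\in\ZZ$ and $\rho\leq\xi<1+\rho$. Then $d_j\geq m+a+b-\rho\psi(\xi)$.
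\end{enumerate}
\end{lemma}
\begin{proof}
As $(0,0)\in\kappa_{ij}$, Condition~\eqref{eq:stop} gives $w_i(k_j-1)>0$. Hence $d_i\leq k_i\leq k_j-1<d_j$.

Suppose that $(X,Y)\in\Oij$, that $X\geq0\geq Y$, and that $k:=d_i+X$ is an integer. Then $k\geq k_i$, so the speed limit gives $w_i(k)\leq X$. By~\eqref{eq:stop}, $w_j(k+1)<Y\leq0$. Hence $k+1<k_j$, and the speed limit gives $w_j(k+1)\geq k+1-d_j$. Therefore
\begin{equation}
d_j>d_i+X+1-Y.
\label{eq:sample}
\end{equation}
We apply this to points supplied by Lemma~\ref{lem:geometry}, always with $d_i+X\in\ZZ$.

(a) Take $X\in[a,a+1)$ and let $Y\downarrow X-2a+4\rho$.

(b) In the same register, take $X\in[b,b+1)$ and let $Y\downarrow X-2b$. Otherwise the instructions differ. Take $X\in[b-D-1,b-D)$ and let $Y\downarrow D-b$. This gives $d_j-d_i\geq2(b-D)=b+7>P/2+1$.

(c) Take $X=a-1+\rho r<a$ and let $Y\downarrow-b$. This gives $\xi\leq1$. If $\xi>0$ and $r<\varphi(\xi)$, then $(a+\rho r,\,\xi-b)\in\Oij$, and~\eqref{eq:sample} reads $d_j>d_j$.

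(d) Take $X=b-1+\xi$ and let $Y\downarrow-a+\rho\psi(\xi)$.
\end{proof}

All robots of a register conflict with each other, so their priorities follow their lags. Write $\langle d\rangle:=\lceil4d\rceil/4$. Two consecutive $A$ robots of a register, with lags $d<d'$, determine a \emph{gap} $[\langle d\rangle,\langle d'\rangle]$. If $J$ robots of kind $B$ of this register pass between them, the \emph{excess} of the gap is
\begin{equation}
E:=\langle d'\rangle-\langle d\rangle-(2a+\tfrac12)-J\,(2b+\tfrac12)\ \in\tfrac14\ZZ.
\end{equation}
The next lemma shows that any departure from the intended behavior costs at least a quarter of a slot.

\begin{lemma}[Exact gaps]
\label{lem:gaps}
Every gap has $E\geq0$ and $J\leq1+2E$. If $E=0$, then $J=1$ and the gap is $[n,n+P]$ with $n\in\ZZ$. In that case write $d=n-\rho r$ and $d'=n+P-\rho r'$, and let $\sigma$ be the instruction of the $B$ robot. Its lag is $n+a+b+1-\xi$, where
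\[\xi\in[0,1],\qquad\varphi_\sigma(\xi)\leq r,\qquad r'\leq\psi_\sigma(\xi).\]
\end{lemma}
\begin{proof}
If $J=0$, Lemma~\ref{lem:lags}(a) gives $E\geq\frac14$. Let $J\geq1$ and $n=\lceil d\rceil$. By Lemma~\ref{lem:lags}(c,b), the last $B$ robot has lag at least $n+a+b+(J-1)(2b+1)$. The integer $m$ of Lemma~\ref{lem:lags}(d) is strictly larger than this lag. As $\rho\psi(\xi)<\frac14$, we obtain
\[\langle d'\rangle\geq m+a+b\geq n+P+(J-1)(2b+1).\]
Hence $E\geq(n-\langle d\rangle)+(J-1)/2\geq0$. If $E=0$, then $J=1$, $\langle d\rangle=n$, $\langle d'\rangle=n+P$ and $m=n+a+b+1$. The numbers $\xi$ of Lemma~\ref{lem:lags}(c) and (d) then coincide and lie in $[\rho,1]$. These two statements give the two inequalities.
\end{proof}

\begin{proof}[Proof that $\lambda(f)\in\Lstop$ implies $f\in\Freq$]
Take stop safe coordinations with durations $T\to\infty$ and robot counts $T\lambda(f)+o(T)$. At a constant cost in duration, add one $A$ robot at the beginning and one at the end of each register. Each register then has $T/P+o(T)$ gaps and $T/P+o(T)$ robots of kind $B$. Its gaps have total length at most $T$, and $(2a+\frac12)+(2b+\frac12)=P$. So the total excess is $o(T)$. A gap with $E>0$ has $E\geq\frac14$, and its length is $O(E)$ because $J\leq1+2E$. Thus, in each register, the gaps with $E=0$ cover $[0,T]$ except for $o(T)$ intervals of total length $o(T)$.

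Fix $H$ and cut $[0,T]$ into windows of length $(H+3)P$. All but $o(T)$ windows are covered, in every register, by gaps with $E=0$. In such a window, choose $H$ consecutive gaps of register $1$, the first starting between $P$ and $2P$ after the window does. In each other register, choose $H$ consecutive gaps starting within $P/2$ of that time.

The $m$th chosen $B$ robot of register $1$ and that of any other register have lags within $P/2+1$ of each other. By Lemma~\ref{lem:lags}(b) they do not conflict, so they have the same instruction $\sigma_m$. By Lemmas~\ref{lem:gaps} and~\ref{lem:registers}(b), the sequence $\sigma_1,\dots,\sigma_H$ is a run.

This run omits at most four of the $B$ robots of register $1$ whose lags lie in the window. Each discarded window contains $O(H)$ such lags, by Lemma~\ref{lem:lags}(b). We have therefore obtained runs of length $H$ with overall frequencies $f+O(1/H)+o(1)$. Letting $T\to\infty$ and then $H\to\infty$ gives $f\in\Freq$.
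\end{proof}

Together with Lemma~\ref{lem:inertia}, this completes the proof of Theorem~\ref{thm:simulation}.

\section{The shapes of robust capacity regions}
\label{sec:shapes}

A set $C\subset\RR^d$ is \emph{effectively closed} if some algorithm lists open rational boxes whose union is the complement of $C$. A \emph{rational section} of $\Lambda$ is a set $\Phi^{-1}(\Lambda)$, where $\Phi:\RR^d\to\RR^{\lanes}$ is an injective affine map with rational coefficients.

\begin{theorem}[Sections of robust capacity regions]
\label{thm:main}
For $C\subset\RR^d$, the following are equivalent:
\begin{enumerate}[(i)]
\item $C$ is compact, convex and effectively closed;
\item $C$ is a rational section of $\Lbrake$ for some intersection;
\item $C$ is a rational section of $\Lstop$ for some intersection.
\end{enumerate}
The same intersection and the same map can be used in (ii) and (iii), and all its robust coordinations have acyclic priorities.
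\end{theorem}

\begin{proof}[Proof of necessity]
By Proposition~\ref{prop:approx}, $\Lambda$ is compact and convex, and it is the intersection of the computable rational polytopes $\Lambda_T+[0,M/T]^{\lanes}$. Its rational sections therefore satisfy (i).
\end{proof}

\begin{proof}[Proof of sufficiency]
After a rational affine change of coordinates, $C\subset[0,1]^d$. We build a stack machine and an injective rational affine map $\zeta\mapsto f(\zeta)$ such that, for $\zeta\in[0,1]^d$, we have $f(\zeta)\in\Freq$ if and only if $\zeta\in C$. Distances are taken in the maximum norm.

\emph{A test.} A word $s_0\cdots s_k$ over $\{0,1\}^d$ determines the closed cube of all points $\sum_{l\geq0}2^{-l-1}s_l$ whose expansion begins with it. Run the listing of the complement of $C$ for $k$ steps, and reject the word if its cube lies in one of the boxes listed. This takes time polynomial in $k$. A word whose cube meets $C$ is accepted.

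Conversely, let $\eta>0$. The points of $[0,1]^d$ at distance at least $\eta$ from $C$ form a compact set covered by finitely many listed boxes. Every small enough cube that meets this set lies in one of these boxes. So for all large $k$, the cube of an accepted word lies within $\eta$ of $C$.

\emph{The program.} A main stack holds symbols $(c_l,s_l)\in\{0,1\}\times\{0,1\}^d$, where $l=0,1,\dots$ is the depth. The program repeats the following round, and blocks if a step is impossible.
\begin{enumerate}[1.]
\item Read the main stack down to the least depth $k$ with $c_k=0$.
\item Apply the test to $s_0\cdots s_k$, and block if the word is rejected.
\item Restore the stack, with the bits $c_0\cdots c_k$ changed from $1^k0$ to $0^k1$.
\item For $p=1,\dots,d$, execute the \emph{marker} $\mu_{p,c}$, where $c$ is the $p$th bit of $s_k$.
\end{enumerate}
This is a stack machine in the usual way. One stack holds the control state, and pairs of stacks serve as work tapes. Each round first pushes fresh bottom marks on the work stacks and never reads below them. The bits of $s_k$ are pushed on an output stack. The marker $\mu_{p,c}$ is the single instruction that pops $c$ from it in the $p$th output state, and the last marker returns the control to the start of a round. Thus a complete round behaves as described, whatever the initial contents. All markers of a run, except at most $2d$, belong to complete rounds.

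The symbols $s_l$ never change, and the bits $c_l$ count in binary. Among $2^K$ consecutive complete rounds, exactly $2^{K-k-1}$ have depth $k$, for each $k<K$, and one has depth at least $K$. The word tested in that round was accepted. The mean of the outputs $s_k$ over these rounds is within $2^{-K}$ of the cube of that word. For large $K$, this mean is therefore within $\eta+2^{-K}$ of $C$.

If $\zeta\in C$, load the main stack with the first $K+1$ digits of an expansion of $\zeta$ and with zero bits. The program then completes $2^K$ rounds, and their mean output tends to $\zeta$ as $K\to\infty$. A round of depth $k$ has length polynomial in $k$, so this run has length at most $c_*2^K$, for an integer $c_*$ independent of $K$ and $\zeta$.

\emph{Balancing the other instructions.} Let $\Sigma_0$ be the set of instructions that are not markers. For each $\sigma\in\Sigma_0$, add an instruction $\sigma^\circ$ that pushes on each stack the word that $\sigma$ removes. Add one more stack, which no instruction modifies. Markers require its top symbol to be $1$, the instructions $\sigma^\circ$ require it to be $2$, and the others ignore it. A run that contains a marker then contains no $\sigma^\circ$, so it is a run of the program. With $Z:=2c_*|\Sigma_0|+d$, define
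\begin{equation}
f_{\mu_{p,1}}(\zeta):=\frac{\zeta_p}{Z},\qquad
f_{\mu_{p,0}}(\zeta):=\frac{1-\zeta_p}{Z},\qquad
f_\sigma(\zeta)=f_{\sigma^\circ}(\zeta):=\frac{c_*}{Z}.
\label{eq:f}
\end{equation}

Let $\zeta\in C$, and let $n_\sigma\leq c_*2^K$ count the occurrences of $\sigma\in\Sigma_0$ in the run constructed above. For each $\sigma$, add the separate run $(\sigma^\circ\sigma)^{c_*2^K-n_\sigma}(\sigma^\circ)^{n_\sigma}$. These $1+|\Sigma_0|$ runs have total length $Z2^K$, and their frequencies tend to $f(\zeta)$. So $f(\zeta)\in\Freq$.

Conversely, let $f(\zeta)\in\Freq$. Take families of total length $n\to\infty$, made of $o(n)$ runs, whose frequencies tend to $f(\zeta)$. Fix $\eta$ and a large $K$, and divide the complete rounds of each run into groups of $2^K$ consecutive rounds. Only $o(n)$ of the $dn/Z+o(n)$ markers are left out, so the mean output over all groups tends to $\zeta$. Since $C$ is convex, $\zeta$ is within $\eta+2^{-K}$ of $C$. Hence $\zeta\in C$.

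Finally apply Theorem~\ref{thm:simulation} and put $\Phi(\zeta):=\lambda(f(\zeta))$, extended affinely to $\RR^d$. If $\zeta\notin[0,1]^d$, then $\Phi(\zeta)$ has a negative coordinate and is not sustainable. Therefore $C=\Phi^{-1}(\Lbrake)=\Phi^{-1}(\Lstop)$.
\end{proof}

\begin{corollary}[Limits of priority assignment]
\label{cor:main}
The following hold in the brake safe model and in the stop safe model.
\begin{enumerate}[(a)]
\item There is a fixed intersection for which no algorithm decides whether a given rational demand is sustainable. Its capacity region is not semialgebraic.
\item At this intersection, some rational sustainable demand is not a convex combination of rates of periodic coordinations.
\item There is an intersection with two groups of lanes that share a fixed rational total demand, all other demands being fixed rationals, such that the largest sustainable share of the first group is not a computable real number.
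\end{enumerate}
\end{corollary}
\begin{proof}
Let $W\subset\{1,2,\dots\}$ be recursively enumerable and undecidable.

(a) Let $C$ be the set of $\zeta\in[0,1]^2$ with $\zeta_2\geq\zeta_1^2$ and
\[\zeta_2-\frac{2\zeta_1}{n}+\frac1{n^2}\geq\frac1{n^2(n+1)^2}\qquad\text{for all }n\in W.\]
It is compact, convex and effectively closed. At $\zeta=(1/m,1/m^2)$, the left-hand side equals $(1/m-1/n)^2$. So this point lies in $C$ if and only if $m\notin W$, and Theorem~\ref{thm:main} gives undecidability. The set $C$ meets the parabola $\zeta_2=\zeta_1^2$ in infinitely many connected components, so neither $C$ nor $\Lambda$ is semialgebraic.

(b) Fix a period, the robot counts per period and a bound on the time that each robot spends inside. Up to the shift, only finitely many pairs of robots are then close in time. In any other conflicting pair the earlier robot has priority, and the rules hold automatically. So the existence of such a periodic coordination is decidable~\cite{Tarski}. The rational convex combinations of periodic rates thus form a recursively enumerable subset of $\Lambda$. The rational points outside $\Lambda$ are recursively enumerable by Proposition~\ref{prop:approx}. If (b) failed, membership would be decidable, contrary to (a).

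(c) Apply the theorem to $C=[0,\,1-\sum_{n\in W}4^{-n}]$. By~\eqref{eq:f}, the two groups are the lanes of $\mu_{1,1}$ and those of $\mu_{1,0}$, each group being loaded evenly.
\end{proof}

\section{Conclusions and perspectives}
\label{sec:conclusion}

For convex polygonal robots on straight lanes with rational data, the choice of priorities under sustained traffic is a finite problem when robots have no inertia and react instantly. Finitely many periodic patterns then span the capacity region. This fails under the robust law of~\cite{GBF}, where the sections of capacity regions are limited only by convexity, compactness and effective closedness. The cause is neither inertia nor cyclic priorities. The same intersections work without inertia, and their priorities are always acyclic. What matters is that a follower must commit to a whole slot without relying on further progress of its leader.

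Three directions remain open. First, our robots have lane-dependent bevels, and we do not know what happens for identical discs or for rectangles aligned with their lanes. Second, the construction needs exact dimensions and saturating demands. It leaves room for a simple description of the region for generic geometries, and Proposition~\ref{prop:approx} already certifies every demand in the interior of the region. Third, that proposition relies on exhaustive search, and the complexity of approximating the capacity region of a fixed intersection has yet to be determined.

\end{document}
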